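# Asymptotically Efficient Allocation from Sample Means: Two Populations versus Three

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Consider $k\ge2$ populations $\Pi_1,\dots,\Pi_k$ whose distributions $F_{\theta_1},\dots,F_{\theta_k}$ are unknown members of a known family $\{F_\theta:\theta\in\Theta\}$ with finite means $\mu(\theta)$. At each stage an allocation rule selects one population and observes it once. Write $Y_{j1},Y_{j2},\dots$ for the successive observations from $\Pi_j$, and $T_n(j)$ for the number of them taken in the first $n$ stages. With $\boldsymbol\theta=(\theta_1,\dots,\theta_k)$ and $\mu^*=\max_j\mu(\theta_j)$, the regret is
$$R_n(\boldsymbol\theta)=\sum_j(\mu^*-\mu(\theta_j))\,E_{\boldsymbol\theta}T_n(j).$$

Let $I(\theta,\lambda)$ be the Kullback–Leibler number, and put $K(\theta,\mu)=\inf\{I(\theta,\lambda):\mu(\lambda)>\mu\}$. The theorem of Lai and Robbins [11], as extended by Burnetas and Katehakis [3], states that if
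$$R_n(\boldsymbol\theta)=o(n^a)\qquad\text{for all }\boldsymbol\theta\text{ and all }a>0,\tag{1.1}$$
then, whenever $\mu(\theta_j)<\mu^*$,
$$\liminf_{n\to\infty}E_{\boldsymbol\theta}T_n(j)/\log n\ge 1/K(\theta_j,\mu^*).\tag{1.2}$$
A rule is *asymptotically efficient* if the ratio converges to this bound for every $\boldsymbol\theta$ and every inferior $\Pi_j$.

Efficient rules are given in [11] for four families. In three of them the sample mean is sufficient, and the rule consults nothing but sample sizes and sample means. In the fourth, the double exponential, it goes back to the individual observations. Is this necessary? More generally, does efficient allocation, a requirement on the leading term of the regret alone, force a rule to keep a sufficient statistic?

To make the question precise, fix a Borel function $h:\mathbb R\to\mathbb R^d$ and let $Z_n(j)=\sum_{i\le T_n(j)}h(Y_{ji})$. An *$h$-rule* is one whose choice at stage $n+1$ has the form
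$$\varphi_{n+1}=\psi\big(T_n(1),\dots,T_n(k);\ Z_n(1),\dots,Z_n(k);\ U\big).\tag{1.3}$$
Here $\psi$ is an arbitrary Borel function, and $U$ is a uniform random variable, independent of the observations, that supplies any randomization. The stage number is available to the rule, since it is the sum of the sample sizes. When $h(y)=y$ we speak of a *mean rule*.

We first state the answer for one-parameter families satisfying the following conditions.

**(1.4)** $\Theta$ is an open interval. $F_\theta$ has a Lebesgue density $f(y;\theta)$ that is positive on an open interval $\mathscr Y$, not depending on $\theta$, and zero elsewhere. On $\mathscr Y$, $\log f$ is continuous in $\theta$ and locally absolutely continuous in $y$.

**(1.5)** For $\theta<\lambda$, the ratio $f(y;\lambda)/f(y;\theta)$ is nondecreasing and nonconstant in $y$, and $I(\theta,\lambda)$ is finite and continuous in $\lambda$.

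**(1.6)** For every $\theta$ there is $t>0$ with $E_\theta e^{t|Y|}<\infty$.

The normal, logistic and double exponential location families are examples. Under these conditions $\mu$ is strictly increasing and $I(\theta,\cdot)$ is nondecreasing on $\lambda>\theta$, so that $K(\theta,\mu(\lambda))=I(\theta,\lambda)$.

**THEOREM 1.** *Assume* (1.4)–(1.6).

(i) *If $k\ge3$, there is a nonrandomized mean rule that is asymptotically efficient.*

(ii) *Let $k=2$, and let $h$ be locally absolutely continuous on $\mathscr Y$. An asymptotically efficient $h$-rule exists if and only if the family has the exponential form*
$$f(y;\theta)=f_0(y)\exp\{a(\theta)\cdot h(y)-b(\theta)\}.\tag{1.7}$$
*More precisely, suppose that $\theta_2<\theta_1$ and that $\log\{f(\cdot\,;\theta_2)/f(\cdot\,;\theta_1)\}$ is not an affine function of $h$. Then there is $c>0$ such that every $h$-rule satisfying* (1.1) *has*
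$$\liminf_{n\to\infty}E_{\boldsymbol\theta}T_n(2)/\log n\ge 1/I(\theta_2,\theta_1)+c.$$

Thus no finite collection of smooth averages permits efficient allocation between two double exponential populations, whereas sample means suffice for three. The same contrast appears in larger models. For $k\ge3$, sample means suffice for normal populations with unknown variances, and for arbitrary distributions on $[0,1]$. For $k=2$ they fail in the first model, and every finite set of sample moments fails in the second.

The closest earlier work is that of Agrawal [1]. He constructed index rules from sample means, with a constant in which $I(\theta,\lambda)$ is replaced by the Cramér rate
$$J(\theta,\lambda)=\sup_t\{t\mu(\theta)-\log E_\lambda e^{tY}\}\le I(\theta,\lambda).$$
The two agree for natural exponential families. For bounded observations, Honda and Takemura [9] used finitely many sample moments and approached (1.2) as the number of moments grows. Efficient rules for general models, such as those of [8, 13], use the individual observations. Gore and Kalyanakrishnan [7] proved a lower bound under a different restriction, in which each index sees its own population's entire record but no clock. We know of no earlier bound above (1.2) that applies to all rules of the form (1.3). Part (ii) is an analogue, for allocation, of the Darmois–Koopman–Pitman theorem [10], and part (i) shows that the analogy ends at $k=2$.

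Section 2 proves the lower bound for two populations. Section 3 constructs the rules, which are meant to settle the question of existence and are not proposed for practical use. Section 4 completes the proof of Theorem 1 and treats special families. The exact optimal constant for $k=2$ outside (1.7) is not determined here.

## 2. A LOWER BOUND FOR TWO POPULATIONS

It is not enough to show that the sums lose information, because a rule can store information in the times at which it samples. The obstacle for $k=2$ is that these times cannot change order. Suppose that two histories of $\Pi_2$ reach the same sample size and sum, and receive the same further observations. The one that arrived later can then never get ahead of the other. This makes the rule a monotone branching program, in essentially the sense of [12]. We show that such a program loses information at a fixed positive rate.

Given a real Borel function $\ell$ and a vector $y$ of any length, write $Z(y)=\sum h(y_i)$ and $L(y)=\sum\ell(y_i)$. For a distribution $P$, consider the following condition.

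**(2.1)** For some $q\ge1$, if $Y$ has law $P^q$, then with positive probability the conditional distribution of $L(Y)$ given $Z(Y)$ is not concentrated on $q$ or fewer points.

The next theorem does not assume (1.4)–(1.6).

**THEOREM 2.** *Let $k=2$, $\mu(\theta_2)<\mu(\theta_1)$, and $P=F_{\theta_2}$. Suppose that $\lambda_1,\lambda_2,\dots\in\Theta$ satisfy*
$$\mu(\lambda_\nu)>\mu(\theta_1),\qquad I(\theta_2,\lambda_\nu)\to K_0\in(0,\infty),$$
*and that $\ell_\nu=\log(dP/dF_{\lambda_\nu})$ converges in $P$-probability to a function $\ell$ satisfying* (2.1). *Then there is $0<\epsilon<K_0$ such that, for every $h$-rule satisfying* (1.1),
$$\lim_{n\to\infty}P_{\boldsymbol\theta}\{T_n(2)\ge(\log n)/(K_0-\epsilon)\}=1.$$

*Proof.* Put $m=2q+1$ and $L_\nu(y)=\sum\ell_\nu(y_i)$. Call a function $W\ge0$ on $\mathbb R^m$ *ordered* if
$$W(y)=G\big(t(y_1,\dots,y_{m-1}),\,Z(y)\big),$$
where $t$ and $G$ are Borel, $t$ takes values in $[0,\infty]$, and $G$ is nondecreasing in its first argument. Lemma 1 below gives $\rho<1$ such that, for all large $\nu$ and all ordered $W$,
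$$E_{\theta_2}\big(We^{-L_\nu}\big)^{1/2}\le\rho\,(E_{\lambda_\nu}W)^{1/2}.\tag{2.2}$$
Increasing $\rho$ if necessary, write $\rho=e^{-2m\epsilon}$ with $0<\epsilon<K_0$. Fix $\nu$ so large that (2.2) holds and $I(\theta_2,\lambda_\nu)<K_0+\epsilon$. Let $N$ be the least multiple of $m$ that is at least $(\log n)/(K_0-\epsilon)$, and let $C_n=\{T_n(2)<N\}$. Under $\boldsymbol\lambda=(\theta_1,\lambda_\nu)$ the inferior population is $\Pi_1$, so (1.1) gives
$$P_{\boldsymbol\lambda}(C_n)\le E_{\boldsymbol\lambda}T_n(1)/(n-N)=o(n^{a-1})\qquad\text{for every }a>0.\tag{2.3}$$

Condition on $\omega=(U,Y_{11},Y_{12},\dots)$, which has the same law under $\boldsymbol\theta$ and $\boldsymbol\lambda$. Let $\tau_0=0$, and let $\tau_i\le\infty$ be the number of observations from $\Pi_1$ that precede the $i$th observation from $\Pi_2$. With $z_i=Z(Y_{21},\dots,Y_{2i})$, (1.3) implies
$$\tau_{i+1}=\Phi_i(\tau_i,z_i).\tag{2.4}$$
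Here $\Phi_i(t,z)$ is the least integer $t'\ge t$ such that the rule chooses $\Pi_2$ when the sample sizes are $(t',i)$ and the sum for $\Pi_2$ is $z$; it is $\infty$ if there is no such integer. Observe that $\Phi_i$ is nondecreasing in $t$, that $\tau_i$ depends only on $\omega$ and $Y_{21},\dots,Y_{2,i-1}$, and that $C_n=\{\tau_N>n-N\}$.

For $0\le s\le N/m$, start the recursion (2.4) at $i=sm$ from $(t,z)$, and drive it by independent observations from $F_{\lambda_\nu}$. Let $G_s(t,z)$ be the resulting probability that $\tau_N>n-N$. This is nondecreasing in $t$. Put $W_s=G_s(\tau_{sm},z_{sm})$, so that $W_0=P_{\boldsymbol\lambda}(C_n\mid\omega)$ and $W_{N/m}=\mathbf 1_{C_n}$.

Given the first $(s-1)m$ observations from $\Pi_2$, the variable $W_s$ is an ordered function of the next $m$, and its expectation under $\lambda_\nu$ is $W_{s-1}$. Apply (2.2) successively for $s=N/m,\dots,1$, and then average over $\omega$ using Jensen's inequality. With $\Lambda=L_\nu(Y_{21},\dots,Y_{2N})$, this gives
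$$E_{\boldsymbol\theta}\big(\mathbf 1_{C_n}e^{-\Lambda/2}\big)\le e^{-2\epsilon N}P_{\boldsymbol\lambda}(C_n)^{1/2}.$$
Consequently
$$P_{\boldsymbol\theta}\big(C_n\cap\{\Lambda\le N(K_0+\epsilon)\}\big)\le e^{N(K_0-3\epsilon)/2}P_{\boldsymbol\lambda}(C_n)^{1/2},$$
which tends to $0$ by (2.3) with $a$ small. By the law of large numbers, $P_{\boldsymbol\theta}\{\Lambda>N(K_0+\epsilon)\}\to0$. Hence $P_{\boldsymbol\theta}(C_n)\to0$. ∎

**LEMMA 1.** *Under the assumptions of Theorem 2, there is $\rho<1$ such that* (2.2) *holds for all large $\nu$ and all ordered $W$.*

*Proof.* Suppose not. Along a subsequence there are then ordered functions $W_\nu=G_\nu(t_\nu,Z)$ with $E_{\lambda_\nu}W_\nu=1$ such that $V_\nu=(W_\nu e^{-L_\nu})^{1/2}$ satisfies $E_{\theta_2}V_\nu\to1$. Since $E_{\theta_2}V_\nu^2\le1$, we have $V_\nu\to1$ in mean square. Therefore $W_\nu\to e^L$ in $P^m$-probability.

Let $y,y'$ be random vectors, each with law $P^m$, such that $Z(y)=Z(y')$. Monotonicity of $G_\nu$ gives
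$$\Pr\{L(y)<L(y'),\ t_\nu(y_1,\dots,y_{m-1})\ge t_\nu(y'_1,\dots,y'_{m-1})\}\to0.\tag{2.5}$$
We shall derive from this a cycle of strict inequalities.

Let $z^0,\dots,z^q$ each have law $P^q$, share a common value of $Z$, and be conditionally i.i.d. given that value. By (2.1) and exchangeability, the event
$$A=\{L(z^0)<L(z^1)<\dots<L(z^q)\}$$
has positive probability. Let $x,x'$ have law $P^q$ and be independent of each other and of the $z^i$. Define $x^i=(x'_1,\dots,x'_i,x_{i+1},\dots,x_q)$, so that $x^0=x$ and $x^q=x'$. For $1\le i\le q$, the vectors
$$y=(z^{i-1},x^{i-1},x'_i),\qquad y'=(z^i,x^i,x_i)$$
both have law $P^m$, and their last $q+1$ coordinates differ by a permutation. Hence $Z(y)=Z(y')$, and $L(y)<L(y')$ on $A$. Chaining the $q$ instances of (2.5), we obtain
$$\Pr\big(A\cap\{t_\nu(z^0,x)\ge t_\nu(z^q,x')\}\big)\to0.\tag{2.6}$$

The independence of $x$ from $x'$ can now be dropped. Indeed, let $X,X'$ be independent with $\Pr\{X\ge X'\}\le\delta$, where $0<\delta<1$. Choose $v$ with $\Pr\{X>v\}\le\delta^{1/2}\le\Pr\{X\ge v\}$. Then $\Pr\{X'\le v\}\le\delta^{1/2}$, so $\Pr\{X\ge X'\}\le2\delta^{1/2}$ under every coupling of the two laws. Applied conditionally on the $z^i$, this shows that (2.6) holds for any pair $(x,x')$ that has marginals $P^q$ and is independent of the $z^i$.

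Take an independent copy $\tilde z^0,\dots,\tilde z^q$, with corresponding event $\tilde A$. By (2.6), except with probability $o(1)$,
$$t_\nu(z^0,\tilde z^q)<t_\nu(z^q,\tilde z^0)\qquad\text{on }A.$$
The argument applies equally with the first and second groups of $q$ coordinates interchanged. It then gives, except with probability $o(1)$,
$$t_\nu(z^q,\tilde z^0)<t_\nu(z^0,\tilde z^q)\qquad\text{on }\tilde A.$$
This is impossible, because $\Pr(A\cap\tilde A)>0$. ∎

For smooth functions, (2.1) is easy to check.

**LEMMA 2.** *Let $P$ have a density that is positive on an open interval $\mathscr Y$ and zero elsewhere. If $h$ and $\ell$ are locally absolutely continuous on $\mathscr Y$, and $\ell$ is not an affine function of $h$ there, then* (2.1) *holds.*

*Proof.* After discarding redundant components of $h$, we may assume that $1,h_1,\dots,h_d,\ell$ are linearly independent. Put $q=d+1$ and $v=(h,\ell)$. No proper subspace of $\mathbb R^q$ contains $v'(y)$ for almost all $y$. By Fubini's theorem, the set $B\subset\mathscr Y^q$ on which $v'(y_1),\dots,v'(y_q)$ exist and are linearly independent therefore has positive measure.

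On $B$ the map $(Z,L):\mathscr Y^q\to\mathbb R^q$ is differentiable with nonzero Jacobian. By the area formula [6, 3.1.8 and 3.2.5], the inverse image of a Lebesgue null set meets $B$ in a null set. But if (2.1) failed, $(Z,L)$ would lie almost surely in a Borel set having finite sections in the last coordinate, and such a set is null. ∎

## 3. CONSTRUCTION OF RULES BASED ON SAMPLE MEANS

We now let the rule recover, by waiting, information that the sums have lost. Sampling the best population costs nothing. A doubtful population can therefore be sampled at a moment determined by its current sum, and afterwards its sample size and the stage number together reveal what that sum was. In this way the rule can carry out a test on individual observations. A third population removes the obstacle of Section 2, because the parity of its sample size can record the verdict.

The use of one's own choices and of the clock as memory goes back to Robbins [14] and Cover [4]. The use of countably many tests on blocks of observations, each treated as a bet, appears in Ramdas [13].

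A *score* is a triple $(g,w,u)$. Here $g$ is a positive integer, $u$ is a real number, and $w:\mathbb R^g\to\mathbb R$ is a lower semicontinuous function of at most linear growth such that
$$E_\lambda\exp w(Y_1,\dots,Y_g)\le1\qquad\text{whenever }\mu(\lambda)\ge u.\tag{3.1}$$
The *$w$-total* of $p$ observations is the sum of $w$ over their first $[p/g]$ consecutive groups of size $g$, where $[\,\cdot\,]$ denotes the integer part. A score is *simple* if $g=1$ and
$$w(y)=\alpha+\beta y+\gamma\mathbf 1_{\{y<y_0\}},\qquad\gamma>0.$$
For a nonempty countable set $\mathscr S$ of scores, define
$$\kappa(\theta,\mu)=\sup\{g^{-1}E_\theta w:(g,w,u)\in\mathscr S,\ u<\mu\}.$$

The rule proceeds in rounds, and round $r$ consists of the stages $n_r<n\le n_{r+1}$. We use the constants
$$n_r=[e^{r^2}],\qquad M_r=[\exp r^{7/4}],\qquad b_r=2r+2+\log r,$$
$$a_r=[r^2/\log r],\qquad c_r=[r^{1/2}],\qquad H_r=c_ra_r,\qquad m_r=a_r+c_r(M_r+a_r),$$
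and, for $1\le c\le c_r$,
$$p_{rc}=c(a_{r+1}-a_r)-2kc_r.$$
Note that $p_{rc}\sim2cr/\log r$ uniformly in $c$. Choose $r_0$ so that for $r\ge r_0$,
$$1\le p_{rc}<r^{3/2}<a_r,\qquad r^{9/4}\le H_r\le H_{r+1},\qquad (c_r+1)a_r\le r^3,$$
$$c_r\ge k,\qquad\max(2km_r+1,\,kH_r)\le n_r<n_{r+1}/(2k).$$
Write $T(j)$, $S(j)$ and $\hat\mu(j)$ for the current sample size, sum and mean of $\Pi_j$. Let $D_r$ be the event that $|Y_{ji}|\le r^3$ for all $j$ and all $i\le r^3$.

Fix $r$, $c$, a score $(g,w,u)$, and distinct indices $j,l$. Put $i=ca_r$ and $p=p_{rc}$. A *trial* of $\Pi_j$ against $\Pi_l$ is a prescription for $M_r$ consecutive stages, depending only on the stage number and the current sample sizes and sums, that has the three properties below. We say that $\Pi_j$ is *dismissed* if $T(j)=i$ at the start and $\Pi_j$ is sampled at most $p$ times.

**(3.2)** If $T(j)\notin[i,i+p]$ at the start, only $\Pi_l$ is sampled. If $T(j)=i$ at the start, then $\Pi_j$ is sampled at most $p+1$ times, and populations other than $\Pi_j,\Pi_l$ at most twice in all.

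**(3.3)** On $D_r$, if $\Pi_j$ is dismissed, then $\hat\mu(l)>u$ at some stage of the trial, and the $w$-total of $Y_{j,i+1},\dots,Y_{j,i+p}$ is at least $b_r$.

**(3.4)** On $D_r$, $\Pi_j$ is dismissed provided that $T(j)=i$ at the start, $\hat\mu(l)>u$ throughout, and the $w_r$-total of these observations is at least $b_r+C$.

In (3.4), the constant $C$ and the functions $w_r$ depend only on the score. The $w_r$ are Borel, of at most linear growth, and increase pointwise to $w$. Lemma 3 below provides trials for all large $r$, for every score if $k\ge3$ and for every simple score if $k=2$.

List $\mathscr S$ as an infinite sequence, with repetitions if necessary. Assign score number $s$ to the integers $c\equiv2^{s-1}\pmod{2^s}$. "Trial $c$" means the trial for the score assigned to $c$. If $r$ is too small for Lemma 3 to apply to that score, we substitute the prescription "sample $\Pi_j$ if $i\le T(j)\le i+p$, and $\Pi_l$ otherwise." This substitute satisfies (3.2) and never dismisses.

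An *examination* of $\Pi_j$ against $\Pi_l$ lasts $m_r$ stages. In the first $a_r$ of them, sample $\Pi_j$ whenever $T(j)$ is not a multiple of $a_r$. Then, for $c=1,\dots,c_r$ in turn, perform trial $c$, and follow it by $a_r$ stages in which $\Pi_j$ is sampled whenever
$$ca_r+p_{rc}<T(j)<(c+1)a_r.$$
At all other stages outside the trials, sample $\Pi_l$. If $j=l$, sample only $\Pi_l$ throughout.

Thus, for $j\ne l$, the size $T(j)$ is first rounded up to a multiple $ca_r$. If $c\le c_r$, it meets trial $c$. A dismissed population is left alone for the rest of its examination, and any other is raised to $(c+1)a_r$ for the next trial. In particular:

**(3.5)** At the end of its examination, either $\Pi_j$ has been dismissed or $T(j)>H_r$.

The rule $\varphi^*$ samples the populations in rotation for $n_{r_0}$ stages. Each round $r\ge r_0$ then has three parts, with ties resolved in favor of the least index.

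(a) For $km_r+1$ stages, sample the population with the largest sample size. Call it the *incumbent*.

(b) Examine $\Pi_1,\dots,\Pi_k$ in turn against the incumbent.

(c) At each remaining stage, sample the population with the largest sample mean among those with $T(j)\ge H_r$.

Because of (a), the incumbent has the strictly largest sample size throughout (b), so it can be identified from the current sizes. Its size is at least $n_r/k\ge H_r$, so (c) is well defined. Hence $\varphi^*$ is a nonrandomized mean rule.

**THEOREM 3.** *Assume* (1.6), *and let $\mathscr S$ be a nonempty countable set of scores.*

(i) *Suppose that $k\ge3$, or that $k=2$ and all the scores are simple. Then for every $\boldsymbol\theta$, and every inferior $\Pi_j$ with $\kappa(\theta_j,\mu^*)>0$, the rule $\varphi^*$ satisfies*
$$\limsup_{n\to\infty}E_{\boldsymbol\theta}T_n(j)/\log n\le1/\kappa(\theta_j,\mu^*).$$

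(ii) *For $k=2$ and arbitrary scores, the same bound is attained by a rule that uses the whole record.*

*Proof.* Fix $0<\kappa<\kappa(\theta_j,\mu^*)$ and a score $(g,w,u)$, say number $s$, with $u<\mu^*$ and $E_{\theta_j}w>g\kappa$. Choose $\epsilon>0$ so that $\mu^*-\epsilon>u$ and every inferior mean is less than $\mu^*-2\epsilon$.

Let $G_r$ be the event that $D_{r+1}$ occurs and that, for every population and every $i\ge H_r$, the average of its first $i$ observations is within $\epsilon$ of its mean. By (1.6), for some $\eta>0$,
$$P_{\boldsymbol\theta}(\bar G_r)=O(\exp(-\eta r^{9/4})).\tag{3.6}$$
Let $B_r$ be the event that every optimal population has size less than $H_r$ at the end of part (b) of round $r$. Call round $r$ *sound* if $G_r\setminus B_r$ occurs.

We first show that unsound rounds have finite total expected cost. In a sound round, part (c) samples only optimal populations. At most $2n_r<n_{r+1}/k$ stages precede that part. Hence the incumbent of round $r+1$ is optimal, its sample mean exceeds $u$ throughout that round, and $B_{r+1}$ fails. In particular, $G_r\cap B_{r+1}\subset B_r$.

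On $G_r\cap B_{r+1}$, the incumbent of round $r+1$ is inferior, and its sample mean stays below $\mu^*$. Fix an optimal population. By (3.5) it is dismissed in that round. By (3.3), one of its trials then uses a score whose third component is below $\mu^*$, and the $p$ observations next in line at the start of that trial have total at least $b_{r+1}$. These observations are independent of the past. By (3.1) and Markov's inequality, the conditional probability of this occurrence, given the earlier rounds, is at most $c_{r+1}e^{-b_{r+1}}\le e^{-2r-4}$. Therefore
$$P_{\boldsymbol\theta}(B_{r+1})\le e^{-2r-4}P_{\boldsymbol\theta}(B_r)+P_{\boldsymbol\theta}(\bar G_r).$$
By (3.6), the numbers $x_r=e^{(r+1)^2}P_{\boldsymbol\theta}(B_r)$ satisfy $x_{r+1}\le e^{-1}x_r+\delta_r$ with $\sum\delta_r<\infty$. It follows that
$$\sum_r n_{r+1}\,P_{\boldsymbol\theta}\{\text{round }r\text{ is not sound}\}<\infty.\tag{3.7}$$

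We next bound the sample size of $\Pi_j$. Put $c_r^*=\kappa^{-1}\log r$, and call $c$ *suitable* if it is assigned score $s$. Let $A_r$ be the event that, for some $c$ with $c_r^*\le c\le c_r$, the $w_r$-total of
$$Y_{j,ca_r+1},\dots,Y_{j,ca_r+p_{rc}}$$
is less than $b_r+C$. By monotone convergence, $E_{\theta_j}w_{r_1}>g\kappa$ for some $r_1$. Also $\kappa p_{rc}\ge(1-o(1))b_r$ uniformly for these $c$. Chernoff's bound, applied to $w_{r_1}$, gives $P_{\boldsymbol\theta}(A_r)=O(e^{-\eta'r})$ for some $\eta'>0$.

Let $X_r$ be the value of $T(j)$ when the examination of $\Pi_j$ in round $r$ begins. Call $r>r_0$ *regular* if Lemma 3 applies to score $s$ in round $r$, rounds $r-1$ and $r$ are sound, and $A_r$ fails. We claim that for regular $r$ and suitable $c\ge c_r^*$,
$$X_r\le ca_r\quad\Longrightarrow\quad X_{r+1}\le ca_{r+1}.\tag{3.8}$$

If $c\le c_r$, then (3.4) shows that $\Pi_j$ is dismissed in trial $c$, unless it was dismissed earlier. If $c>c_r$, the examination cannot raise $T(j)$ above $ca_r$. In either case it ends with $T(j)\le ca_{r+1}-2kc_r$. Since rounds $r-1$ and $r$ are sound, $\Pi_j$ is sampled before its next examination only during trials of other populations. By (3.2) this happens at most $2(k-1)c_{r+1}\le2kc_r$ times. This proves (3.8).

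Put $\xi_r=0$ if $r$ is regular, and $\xi_r=X_{r+1}-X_r$ otherwise. We always have $\xi_r\le2n_{r+1}$. If round $r$ is sound, then $\xi_r\le2n_r$. If round $r-1$ is also sound, then $\xi_r\le r^3+2kc_r$. So (3.7) and the bound on $P_{\boldsymbol\theta}(A_r)$ give $\sum E_{\boldsymbol\theta}\xi_r<\infty$.

Let $\bar c_r$ be the least suitable integer that is at least $c_r^*$, increased by $2^s(X_{r_0}+\sum_{r_0\le t<r}\xi_t)$. Then $\bar c_r$ is suitable and nondecreasing in $r$. Induction, using (3.8) for regular $r$, gives $X_r\le\bar c_ra_r$. Hence
$$E_{\boldsymbol\theta}X_r\le(c_r^*+O(1))a_r\sim r^2/\kappa.$$
For $n_r<n\le n_{r+1}$ we have $T_n(j)\le X_{r+1}$ and $\log n\ge r^2$. Letting $\kappa\uparrow\kappa(\theta_j,\mu^*)$ proves (i).

For (ii), perform each trial directly. If $T(j)=i$, take $p$ observations from $\Pi_j$, and take one more unless their $w$-total is at least $b_r$ and $\hat\mu(l)>u$. Otherwise sample $\Pi_l$. Properties (3.2)–(3.4) hold with $w_r=w$, and the proof above applies unchanged. ∎

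**LEMMA 3.** *Fix a score, and suppose either that $k\ge3$ or that the score is simple. Then for all large $r$, trials exist for every $c\le c_r$ and all $j\ne l$.*

*Proof.* **The case $k\ge3$.** Take $C=0$ and
$$w_r(y)=\inf\{w(y'):\max_t|y'_t-y_t|\le1/r\}.$$
These functions increase to $w$ by lower semicontinuity. Cover $[-r^6,r^6]$ by at most $5r^7$ disjoint intervals of length $1/(2r)$, called cells. A *word* is a sequence $(C_0,\dots,C_t)$ of cells with $0\le t\le p$. Since $p<r^{3/2}$, there are fewer than $M_r$ words when $r$ is large. List them in dictionary order, with each word preceding its extensions.

Call $(C_0,\dots,C_p)$ *conclusive* if, for every choice of $s_t\in C_t$, the differences $s_1-s_0,\dots,s_p-s_{p-1}$ have $w$-total at least $b_r$. Let $j'$ be the least index other than $j$ and $l$.

At the first stage, sample $\Pi_{j'}$ if $T(j)=i$ and $T(j')$ is odd. Then devote one stage to each word in turn. At its stage, the word $(C_0,\dots,C_t)$ *applies* if
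$$T(j')\text{ is even},\qquad T(j)=i+t,\qquad S(j)\in C_t.$$
If it applies, sample $\Pi_j$, with one exception: if $t=p$, the word is conclusive and $\hat\mu(l)>u$, sample $\Pi_{j'}$ instead. In all other cases, and at any stages left over, sample $\Pi_l$. Property (3.2) is immediate.

Suppose that $D_r$ occurs and $T(j)=i$ at the start. Let $C_t^*$ be the cell containing $Y_{j1}+\dots+Y_{j,i+t}$. We claim that the words that apply are exactly $(C_0^*,\dots,C_t^*)$, $0\le t\le p$.

While $T(j)=i$, only $(C_0^*)$ can apply, and it does so when its stage arrives. Suppose that $(C_0^*,\dots,C_t^*)$ has just applied, with $t<p$. Every word strictly between it and $(C_0^*,\dots,C_{t+1}^*)$ extends it. Such a word therefore has either the wrong length or the wrong last cell, so $(C_0^*,\dots,C_{t+1}^*)$ is the next to apply. After $(C_0^*,\dots,C_p^*)$ has applied, either $T(j')$ is odd or $T(j)>i+p$, and nothing applies again. This proves the claim.

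Thus $\Pi_j$ is dismissed exactly when $(C_0^*,\dots,C_p^*)$ is conclusive and $\hat\mu(l)>u$ at its stage. The true partial sums lie in these cells, which gives (3.3). Any other choice of points in them changes each difference by at most $1/r$, which gives (3.4).

**The case of a simple score.** Take $C=\gamma$ and $w_r(y)=\alpha+\beta y+\gamma\mathbf 1_{\{y\le y_0-1/r\}}$. Consider the integer
$$x=\big[r\{S(j)-(y_0-1/r)T(j)\}\big].$$
A new observation $y$ from $\Pi_j$ increases $x$ if $y\ge y_0$, and does not increase it if $y\le y_0-1/r$.

Label the stages, in dictionary order, by the pairs $(v,v')$ of integers with $|v|,|v'|\le r^8$. Call a stage *active* if $v'=x$ and $i\le T(j)\le i+p$, and put $\sigma=\gamma v+\beta S(j)$. At an active stage sample $\Pi_j$, except in the following two cases:

- $T(j)=i$ and $\sigma<0$;
- $T(j)=i+p$, $\ \sigma+p\alpha\ge b_r+\gamma$, and $\hat\mu(l)>u$.

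In all other cases sample $\Pi_l$. Again (3.2) is immediate.

Suppose that $D_r$ occurs and $T(j)=i$ at the start. Then $|S(j)|\le r^6$, so for large $r$ all the labels needed below are in range. The first observation is taken at a stage with $0\le\sigma<\gamma$. After each of the first $p$ observations, the next active stage has the same $v$ if $x$ increased, and has $v+1$ otherwise.

Hence, at the first active stage with $T(j)=i+p$, the number $\sigma+p\alpha$ is at least the $w_r$-total of the $p$ observations, and is less than $\gamma$ plus their $w$-total. The upper bound gives (3.3). Since $\sigma$ only increases while $\Pi_j$ is not sampled, the lower bound gives (3.4). ∎

## 4. SCORES AND ALLOCATION RULES FOR SPECIAL FAMILIES

The following lemma turns fixed-sample tests into scores.

**LEMMA 4.** *For any family $\{F_\theta\}$ there is a countable set of scores for which $\kappa(\theta,\mu)\ge\kappa>0$ whenever the following holds. There exist $u<\mu$ and open sets $A_g\subset\mathbb R^g$ such that $P_\theta(A_g)\to1$ and, for all large $g$,*
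$$P_\lambda(A_g)\le e^{-g\kappa}\qquad\text{whenever }\mu(\lambda)\ge u.$$

*Proof.* Take all triples $(g,\ g\kappa'\mathbf 1_A-\log2,\ u')$ in which $\kappa'>0$ and $u'$ are rational, $A$ is a finite union of open rational boxes, and $P_\lambda(A)\le e^{-g\kappa'}$ whenever $\mu(\lambda)\ge u'$. These satisfy (3.1).

Given the sets $A_g$, choose rationals $0<\kappa'<\kappa$ and $u<u'<\mu$, and such a union $A\subset A_g$ with $P_\theta(A)\ge P_\theta(A_g)-1/g$. Then $g^{-1}E_\theta w\to\kappa'$ as $g\to\infty$. ∎

*Proof of Theorem 1.* Let $\theta<\lambda$ and $0<\kappa<I(\theta,\lambda)$. Choose $\lambda'\in(\theta,\lambda)$ with $I(\theta,\lambda')>\kappa$. Put $u=\mu(\lambda')$ and
$$A_g=\Big\{y\in\mathscr Y^g:\sum_t\log\frac{f(y_t;\theta)}{f(y_t;\lambda')}>g\kappa\Big\}.$$
Then $P_\theta(A_g)\to1$ and $P_{\lambda'}(A_g)\le e^{-g\kappa}$. By (1.5), $A_g$ is a decreasing subset of $\mathscr Y^g$ and the family is stochastically increasing. The same bound therefore holds for every parameter above $\lambda'$.

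Lemma 4 now gives $\kappa(\theta,\mu(\lambda))\ge I(\theta,\lambda)$. Part (i) follows from Theorem 3(i) and (1.2). Likewise, Theorem 3(ii) supplies an efficient rule $\varphi$ for $k=2$ that uses the whole record.

The lower bound in (ii) follows from Theorem 2 and Lemma 2, with $\lambda_\nu\downarrow\theta_1$. It shows that an efficient $h$-rule can exist only if every log-likelihood ratio is affine in $h$, which is (1.7).

Conversely, assume (1.7). We use the standard reduction by sufficiency [2]. Let $\zeta_n=(T_n(1),T_n(2),Z_n(1),Z_n(2))$. Under $\varphi$, the likelihood ratio of the first $n$ stages, for any two parameter vectors, is a function of $\zeta_n$. Hence $P_{\boldsymbol\theta}\{\varphi_{n+1}=1\mid\zeta_n\}$ has a version $\pi(\zeta_n)$ that does not depend on $\boldsymbol\theta$. Consider the $h$-rule that chooses $\Pi_1$ with probability $\pi(\zeta_n)$, using independent uniform variables extracted from $U$. By induction on $n$, it gives $\zeta_n$ the same distribution as $\varphi$ does. It is therefore efficient. ∎

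**EXAMPLE 1.** Let $f(y;\theta)=\frac12e^{-|y-\theta|}$ and $\Delta=\lambda-\theta>0$. Then
$$I(\theta,\lambda)=\Delta+e^{-\Delta}-1,\qquad J(\theta,\lambda)=\sqrt{1+\Delta^2}-1-\log\frac{1+\sqrt{1+\Delta^2}}2.$$
(The value $\Delta$ printed for $I$ in Example 4 of [11] should be replaced by this expression.) For $k\ge3$, a mean rule attains the constant $1/I$, which is about half of $1/J$ when $\Delta$ is small.

Now let $k=2$, and fix any locally absolutely continuous $h$. Those functions $|y-\lambda|-|y-\theta|$ that are affine in $h$ span a finite-dimensional space, so their corners lie in a finite set. By Theorem 1(ii), every $h$-rule satisfying (1.1) exceeds the bound (1.2) at all but finitely many pairs $\theta_1\ne\theta_2$.

This excess can be made relatively small when the populations are close. Take for $\mathscr S$ all simple scores with rational parameters. Let $\beta=0$, $y_0\to\theta$ and $u\uparrow\lambda$, and optimize over $\alpha$ and $\gamma$. This gives
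$$\kappa(\theta,\lambda)\ge\tfrac12\{\Delta-\log(2-e^{-\Delta})\},$$
and the right side is asymptotic to $I(\theta,\lambda)$ as $\Delta\to0$.

**EXAMPLE 2.** Let the populations be normal with unknown means and variances. If $\theta$ has variance $\sigma^2$ and $\Delta=\mu-\mu(\theta)>0$, then $K(\theta,\mu)=\frac12\log(1+\Delta^2/\sigma^2)$; see [3, 5].

For $\mu(\theta)<u<\mu$, put $\delta=u-\mu(\theta)$, choose $0<\beta<\delta/(\delta^2+\sigma^2)^{1/2}$, and let
$$A_g=\Big\{y:\sum_t(u-y_t)>\beta\Big(g\sum_t(u-y_t)^2\Big)^{1/2}\Big\}.$$
Then $P_\theta(A_g)\to1$. Under mean $u$ and any variance, the probability of $A_g$ is the measure of a spherical cap, which is $O(g^{1/2})(1-\beta^2)^{(g-3)/2}$. Raising the mean can only reduce it. Letting $u\uparrow\mu$ and $\beta$ approach its upper limit, Lemma 4 gives $\kappa(\theta,\mu)\ge K(\theta,\mu)$. Thus for $k\ge3$ there is an efficient rule that never consults a sample variance.

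For $k=2$, let $\lambda_\nu$ have mean $\mu^*+1/\nu$ and variance $\sigma^2+\Delta^2$, where $\sigma^2$ and $\Delta$ refer to $\theta_2$ and $\mu=\mu^*$. Then $I(\theta_2,\lambda_\nu)\to K(\theta_2,\mu^*)$, and the limit $\ell$ is a polynomial of degree exactly two. By Theorem 2 and Lemma 2, every mean rule satisfying (1.1) exceeds (1.2) at every pair with unequal means.

**EXAMPLE 3.** Let the family consist of all distributions on $[0,1]$. For $\mu(\theta)<\mu<1$, Honda and Takemura [8] showed that
$$K(\theta,\mu)=\max_{0\le\beta\le1/(1-\mu)}E_\theta\log\{1+\beta(\mu-Y)\}.\tag{4.1}$$

Given $0<\kappa<K(\theta,\mu)$, we can therefore choose $\beta>0$ and $u<\mu$ such that $1+\beta(u-y)>0$ on $[0,1]$ and $E_\theta\log\{1+\beta(u-Y)\}>\kappa$. If $\mu=1$, the same is possible for every $\kappa$, with $\beta$ large and $u=1-1/(2\beta)$. Let $A_g$ be the set on which all the factors $1+\beta(u-y_t)$ are positive and their product exceeds $e^{g\kappa}$. The law of large numbers and Markov's inequality verify the hypothesis of Lemma 4. Hence for $k\ge3$ a single mean rule attains (1.2) for all distributions on $[0,1]$.

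For $k=2$, suppose that $\mu^*<1$ and that $F_{\theta_2}$ has a density positive on $(0,1)$. Let $\beta>0$ attain the maximum in (4.1) for $(\theta_2,\mu^*)$, and put $\ell(y)=\log\{1+\beta(\mu^*-y)\}$. The first-order condition for $\beta$ shows that $e^{-\ell}dF_{\theta_2}$ has mass at most one, and that placing the remaining mass at $1$ produces a distribution with mean $\mu^*$.

Mix this distribution with a point mass at $1$ of weight $1/(\nu+1)$ to obtain $\lambda_\nu$. Then $\ell_\nu\to\ell$ and $I(\theta_2,\lambda_\nu)\to K(\theta_2,\mu^*)$. Since $\ell$ is not a polynomial, Theorem 2 and Lemma 2 apply with $h(y)=(y,\dots,y^d)$ for every $d$. No rule that satisfies (1.1) and is based on a fixed finite set of sample moments attains (1.2) at such a pair.

**EXAMPLE 4.** For $0<\theta<1$, let $f(y;\theta)$ equal $1-\theta$ on $(0,1)$ and $\theta$ on $(1,2)$. For $\theta<\lambda$, the function $\log\{f(y;\theta)/f(y;\lambda)\}$ has the form $\alpha+\gamma\mathbf 1_{\{y<1\}}$ with $\gamma>0$. The simple scores with rational parameters therefore give $\kappa(\theta,\mu(\lambda))\ge I(\theta,\lambda)$. By Theorem 3(i), there is an efficient mean rule even for $k=2$.

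Yet the sample mean is not sufficient. If two observations have a sum between $1$ and $2$, the number of them exceeding $1$ may be either $0$ or $1$. For $q$ observations with a given sum, this number takes at most $q$ values, so (2.1) just fails. Thus "$q$ or fewer" in (2.1) cannot be replaced by "fewer than $q$," and the smoothness of $\log f$ cannot be omitted from Theorem 1(ii).
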